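\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{assumption}{Assumption}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Efficiency Limits of Covariance Matching\\ for Multivariate Rough Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Dugo, Giorgio, and Pigato model $N$ log-volatilities as a multivariate fractional Ornstein-Uhlenbeck process and estimate it by matching cross-covariances at a few lags. We determine how far this method can be improved by changing the lags and the weights. We work at interior parameter values with Hurst exponents $H_i<3/4$ and $H_i+H_j\neq1$ for all $i,j$, and study long-span asymptotic variances as the sampling step tends to zero.

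With any $L$ lags and any weights, the variance for the mean reversion of a component with exponent $H$ exceeds the information bound by at least a constant times $L^{-\max(H+1/2,\,4H-1)}$. For $H$ itself the excess is at least of order $L^{-3-4H}\log^2L$, and at least of order $L^{-1}\log^2L$ if the first $L$ lags are used. Explicit lag sets attain the first two orders for the roughest component.

If all lags are short in calendar time, the efficiency for the mean reversion tends to a limit below one, whatever their number. Finally, with any lags and any diagonal weight matrix, at least $N(N-1)/2$ combinations of the remaining parameters keep a variance of at least a constant over the time span, although three lags with optimal weights make this variance vanish with the sampling step.
\end{abstract}

\section{Introduction}

We study the estimation of the multivariate fractional Ornstein-Uhlenbeck (mfOU) process. It was constructed in Dugo, Giorgio, and Pigato (2024a), and Dugo, Giorgio, and Pigato (2024b), henceforth DGP, use it to extend the rough volatility model of Gatheral, Jaisson, and Rosenbaum (2018) to several markets. DGP estimate all parameters by the Generalized Method of Moments (GMM, Hansen 1982). They match cross-covariances at the lags $0,1,2,3,4,5,20,50$, use a diagonal weight matrix, and derive asymptotic normality for Hurst exponents below $3/4$. Their simulations show two weak points. The mean reversion is estimated imprecisely. Moreover, the standard error of the correlation only moves from $0.06$ to $0.05$ when daily data are replaced by one-minute data. We ask which of these losses can be removed by other lags or other weights, and at what cost.

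Many estimators for fractional models are, to first order, functions of finitely many sample covariances. Examples are the GMM estimator of Barboza and Viens (2017), the moment estimators of Wang, Xiao, and Yu (2023) and Bibinger, Yu, and Zhang (2025), and the composite likelihood estimator of Bennedsen, Christensen, and Christensen (2026). These papers derive limit laws for a given set of moments. In one dimension, Hu, Nualart, and Zhou (2019) compare the drift estimator based on the sample variance with maximum likelihood. The efficiency of sample covariances was studied by Porat (1987) for ARMA processes and by Kakizawa and Taniguchi (1994), and Tieslau, Schmidt, and Baillie (1996) examine numerically the effect of the lags under long memory. It is known that GMM is efficient when the score lies in the closed span of the moments (see Carrasco and Florens 2014). We are not aware of earlier rates, even in one dimension, for the best possible choice of $L$ lags in a fractional model.

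\smallskip
\noindent\textbf{Contribution:} We prove four results under the Assumption of Section~\ref{sec:model}. They concern asymptotic variances as the time span $T$ grows. Limits in the sampling step $\Delta$ are taken afterwards.

The first two are lower bounds over all sets of $L$ lags and all weights. As $\Delta\to0$, they are matched up to constants for the roughest component. If its exponent is $H<1/2$, the smallest efficiency loss is of order $L^{-H-1/2}$ for the mean reversion and $L^{-3-4H}\log^2L$ for the Hurst exponent. The third result shows that lags which are short in calendar time cannot close the gap for the mean reversion. We compute their limiting efficiency in closed form for a homogeneous reversible system, where it changes regime at $H=1/4$. The fourth result is specific to $N\ge2$: every diagonal weight matrix loses a factor that diverges as $\Delta\to0$.

The proofs treat the choice of lags as a quadrature problem. The link between design and quadrature goes back to Sacks and Ylvisaker (1966), and bump functions that avoid the nodes are a classical tool for lower bounds (see Novak 1988). Here the domain is unbounded and the spectrum is singular at the origin. The exponents come from the balance between the range and the spacing of the lags.

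\smallskip
\noindent\textbf{Outline:} Section~\ref{sec:model} recalls the model, and Section~\ref{sec:est} defines the estimators. Section~\ref{sec:lags} gives the bounds in terms of the number of lags. Section~\ref{sec:freq} treats short lags and diagonal weights. Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{The Model}\label{sec:model}

The mfOU process $Y=(Y^1,\dots,Y^N)$ is the stationary solution of
\[
dY^i_t=\alpha_i(\mu_i-Y^i_t)\,dt+\nu_i\,dW^{H_i}_t,\qquad i=1,\dots,N,
\]
where $\alpha_i,\nu_i>0$. The noise is a multivariate fractional Brownian motion (mfBm) with correlation matrix $\rho$ and antisymmetric asymmetry matrix $\eta$. The means are removed by centering. We write
\[
\theta=(\alpha,\lambda),\qquad \lambda=(\log\nu,\vartheta),\qquad \vartheta=(H,\rho,\eta),
\]
and set $H_{ij}=H_i+H_j$ and $H_*=\min_iH_i$. Define the Hermitian matrix
\[
Q_{ij}=\Gamma(H_{ij}+1)\Big(\rho_{ij}\sin\frac{\pi H_{ij}}2+\ii\,\eta_{ij}\cos\frac{\pi H_{ij}}2\Big).
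\]
When all $H_{ij}\ne1$, the parameters are admissible exactly when $Q\ge0$ (Amblard et al.\ 2010, Proposition 9). The following holds throughout.

\begin{assumption}
For all $i,j$, including $i=j$, we have $0<H_i<3/4$ and $H_{ij}\neq1$. The matrix $Q$ is positive definite.
\end{assumption}

The conditions on $H$ are those of the central limit theorem in DGP. Put $Q(x)=Q$ for $x>0$ and $Q(x)=\overline Q$ for $x<0$. Applying the filters $(\alpha_i+\ii x)^{-1}$ to the spectral representation of the mfBm (Amblard et al.\ 2010, Theorem 7) gives
\begin{equation}\label{eq:f}
\gamma_{ij}(t):=\mathrm{Cov}(Y^i_t,Y^j_0)=\int_{\mathbb R}e^{\ii tx}f_{ij}(x)\,dx,\qquad
f_{ij}(x)=\frac{\nu_i\nu_j}{2\pi}\,\frac{Q_{ij}(x)\,|x|^{1-H_{ij}}}{(\alpha_i+\ii x)(\alpha_j-\ii x)}.
\end{equation}
For $\Delta\ge0$, let $f^{(\Delta)}$ be $f$ with $\alpha$ replaced by $\Delta\alpha$, and let $F_\Delta(y)=\sum_{m\in\mathbb Z}f^{(\Delta)}(y+2\pi m)$. Our benchmarks are the Whittle information matrices
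\[
\cI_{jk}=\frac1{4\pi}\int_{\mathbb R}\tr\big(f^{-1}\partial_{\alpha_j}f\,f^{-1}\partial_{\alpha_k}f\big),\qquad
\cJ_{ll'}=\frac1{4\pi}\int_{-\pi}^{\pi}\tr\big(F_0^{-1}\partial_{\lambda_l}F_0\,F_0^{-1}\partial_{\lambda_{l'}}F_0\big).
\]
The first is the information on $\alpha$ per unit of time in a continuous record. For $N=1$ it equals $1/(2\alpha)$. The second is the information on $\lambda$ per observation of the sampled mfBm. Both are positive definite (Appendix~\ref{app:A}).

\section{Estimation method}\label{sec:est}

We observe $Y$ at times $\Delta,2\Delta,\dots,n\Delta=T$. Given a finite lag set $\cL\subset\{0,1,2,\dots\}$, let $\hat\gamma_n$ collect the distinct sample cross-covariances at the lags in $\cL$. Let $\gamma(\theta)$ be their population values and $J=\partial\gamma(\theta)/\partial\theta$. Since the covariances are square summable, for fixed $\Delta$ and $T\to\infty$ we have
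\[
\sqrt T\,(\hat\gamma_n-\gamma(\theta))\overset{d}{\to}N(0,\Omega)
\]
(Arcones 1994, Theorem 4; DGP, Appendix A). We call $\cL$ \emph{identifying} if $J$ has full column rank. The GMM estimator with limiting weight matrix $\cW\ge0$ has asymptotic covariance
\[
\Sigma(\cW)=(J^T\cW J)^{-1}J^T\cW\Omega\cW J(J^T\cW J)^{-1}.
\]
This is smallest for $\cW=\Omega^{-1}$, where it equals $\Sigma^*=\Sigma^*(\cL,\Delta)=(J^T\Omega^{-1}J)^{-1}$. Equivalently,
\begin{equation}\label{eq:GM}
b^T\Sigma^*b=\min\{\xi^T\Omega\xi:\ J^T\xi=b\}.
\end{equation}
Hence a lower bound on $\Sigma^*$ applies to every estimator with
\[
\hat\theta_n-\theta=G(\hat\gamma_n-\gamma(\theta))+o_P(T^{-1/2}),\qquad GJ=\Id.
\]
This includes every differentiable function of $\hat\gamma_n$ that is consistent near $\theta$.

We normalize by $\sqrt T$, so the covariance under the normalization $\sqrt n$ is $\Sigma^*/\Delta$. Subscripts such as $\Sigma^*_\alpha$ and $\Sigma^*_{H_j}$ denote diagonal blocks and entries. Constants $c,C,L_0$ are positive and depend only on $\theta$.

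\section{Number of lags}\label{sec:lags}

\subsection{Mean reversion}

Set
\[
\beta(H)=\max\big(H+\tfrac12,\ 4H-1\big),
\]
which equals $H+1/2$ in the rough case.

\begin{prop}\label{prop:alpha}
Under the Assumption, the following hold.
\begin{enumerate}[label=\Roman*.]
\item For every $\Delta>0$, every identifying set $\cL$ with at most $L$ elements, and every $j$,
\[
\Sigma^*_{\alpha_j}(\cL,\Delta)\ge(\cI^{-1})_{jj}+c\,L^{-\beta(H_j)}.
\]
\item For every $L\ge L_0$ there are sets $\cL_\Delta$ with at most $L$ elements, identifying for small $\Delta$, such that
\[
\limsup_{\Delta\to0}\big\|\Sigma^*_\alpha(\cL_\Delta,\Delta)-\cI^{-1}\big\|\le C\,L^{-\beta(H_*)}.
\]
\end{enumerate}
\end{prop}

The proof is given in Appendix~\ref{app:B}. The lower bound allows the lags to depend on the true parameter, and its proof applies even if $\lambda$ is known. In the upper bound all parameters are estimated.

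\begin{remark}
Suppose $H_*<1/2$. To bring the efficiency loss of every $\hat\alpha_j$ below $\varepsilon$ at high frequency, a number of lags of order $\varepsilon^{-2/(1+2H_*)}$ is necessary and sufficient. This order approaches $\varepsilon^{-2}$ as the process gets rougher. The lags constructed in the proof extend to a calendar time of order $L^{H_*+1/2}$.
\end{remark}

\subsection{Hurst exponents and cross parameters}

The parameters $\vartheta$ can be estimated at rate $\sqrt n$, so the relevant matrix is $\Sigma^*_\vartheta/\Delta$.

\begin{prop}\label{prop:H}
Under the Assumption, the following hold for every $L\ge L_0$.
\begin{enumerate}[label=\Roman*.]
\item For every $j$, with the infimum over identifying sets of at most $L$ elements,
\[
\liminf_{\Delta\to0}\ \inf_{\cL}\ \Delta^{-1}\Sigma^*_{H_j}(\cL,\Delta)\ge(\cJ^{-1})_{H_j}+c\,\frac{\log^2L}{L^{3+4H_j}}.
\]
\item If the infimum is restricted to $\cL\subset\{0,\dots,L-1\}$, the last term can be replaced by $c\,L^{-1}\log^2L$.
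\item There is a set $\cL$ with at most $L$ elements, independent of $\Delta$ and identifying for small $\Delta$, such that
\[
\limsup_{\Delta\to0}\big\|\Delta^{-1}\Sigma^*_\vartheta(\cL,\Delta)-(\cJ^{-1})_\vartheta\big\|\le C\,\frac{\log^2L}{L^{3+4H_*}}.
\]
\end{enumerate}
\end{prop}

The proof is given in Appendix~\ref{app:C}.

\begin{remark}
The set in part III is a block of consecutive lags followed by increasingly sparse ones. This is the shape of the set used by DGP, who follow Bolko et al.\ (2023). Parts II and III show that, with optimal weights, this shape improves on consecutive lags by a power of $L$. The union of the sets in Propositions~\ref{prop:alpha} and~\ref{prop:H} attains both upper bounds at once.
\end{remark}

\section{Increasing frequency}\label{sec:freq}

\subsection{Short lags}

If the lag set is kept fixed while $\Delta$ decreases, all lags become short in calendar time. In this regime additional lags do not help with the mean reversion. Define
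\[
\cE(H)=\frac{4H^2\cos(2\pi H)}{(1-4H)\sin^2(\pi H)}\quad\text{for }0<H<\tfrac34,\qquad \cE(H)=0\quad\text{for }H\ge\tfrac34,
\]
with $\cE(1/4)=\pi/4$ by continuity.

\begin{prop}\label{prop:short}
Under the Assumption, let $\cL_\Delta\supset\{0,1,2\}$ be finite sets, of any size, with $\Delta\max\cL_\Delta\to0$ as $\Delta\to0$.
\begin{enumerate}[label=\Roman*.]
\item We have $\Sigma^*_\alpha(\cL_\Delta,\Delta)\to\cI_0^{-1}$, where $\cI_0$ does not depend on the sets $\cL_\Delta$, and $(\cI_0^{-1})_{jj}>(\cI^{-1})_{jj}$ for every $j$.
\item Suppose that $H_i=H$ and $\alpha_i=\alpha$ for all $i$, and that $\eta=0$. With $P=\rho\odot\rho^{-1}$, where $\odot$ is the entrywise product,
\[
\cI=\frac{P}{2\alpha},\qquad \cI_0=\cE(H)\,\frac{P+\Id}{4\alpha}+\cE(1-H)\,\frac{P-\Id}{4\alpha}.
\]
\end{enumerate}
\end{prop}

The proof is given in Appendix~\ref{app:D}. The equalities in part II describe the true parameter and are not imposed in estimation.

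\begin{remark}
The proof shows that $\cI_0$ is the information in the lag-zero covariances together with the discrete L\'evy areas of the pairs with $H_i+H_j>1/2$. In part II the areas give the second term. It vanishes for $H\le1/4$, which is the threshold for the L\'evy area found by Coutin and Qian (2002). For $N=2$ the limiting efficiencies for $\alpha_1+\alpha_2$ and $\alpha_1-\alpha_2$ are, respectively,
\[
\cE(H)\qquad\text{and}\qquad\frac{\cE(H)+\rho_{12}^2\,\cE(1-H)}{1+\rho_{12}^2}.
\]
At $H=0.17$ and $\rho_{12}=0.9$, close to the estimates of DGP for European indices, these are $67\%$ and $37\%$.
\end{remark}

\subsection{Diagonal weights}

The losses described so far are bounded factors. Restricting the weights is more costly.

\begin{prop}\label{prop:diag}
Under the Assumption, the following hold.
\begin{enumerate}[label=\Roman*.]
\item For every $\Delta>0$, every finite $\cL$, and every diagonal $\cW\ge0$ with $J^T\cW J$ invertible, the block $\Sigma(\cW)_\lambda$ has at least $N(N-1)/2$ eigenvalues not smaller than $c$. If $N>5$, the block of $(\rho,\eta)$ has at least $N(N-5)/2$ such eigenvalues.
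\item With $\cL=\{0,1,2\}$ and optimal weights, $\Sigma^*_\lambda=O(\Delta\log^2\Delta)$ and $\Sigma^*_\vartheta=O(\Delta)$ as $\Delta\to0$.
\end{enumerate}
\end{prop}

The proof is given in Appendix~\ref{app:E}.

\begin{remark}
Part I rests on a count. There are $N(N+1)/2$ sample covariance curves, and each has an error of order $T^{-1/2}$ in its level, at any frequency. A diagonal weight matrix cannot difference this error away. Only $N$ of these errors can be absorbed by $\alpha$, and the others pass to $\lambda$. For $N=1$ nothing is left over, so the obstruction does not appear in univariate GMM.

Both steps of the procedure of DGP use diagonal weights. The result agrees with the nearly constant standard error of $\hat\rho_{12}$ in their Section 4.5, where the sample size grows by a factor of $390$. It does not apply to their slow mean reversion variant, in which the levels are free parameters.
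\end{remark}

\section{Conclusion}\label{sec:concl}

At high frequency, covariance matching can approach the information bounds for $\alpha$ and $\vartheta$, and we have found the best rates in the number of lags for the roughest component. Diagonal weights lose an unbounded factor once $N\ge2$. With optimal weights, the loss for the Hurst exponents and the cross parameters decreases quickly along sparse lag sets. The mean reversion requires lags that are long in calendar time, and for rough components its loss decreases more slowly than $1/L$.

Our bounds concern first-order asymptotic variances at a fixed parameter value. They do not address finite-sample bias or measurement error in volatility, and we have not determined the best constants.

\appendix

\section{Contrasts and scores}\label{app:A}

\paragraph{Contrasts.} A \emph{contrast} with frequencies in a finite set $\mathcal T\subset[0,\infty)$ is a matrix function
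\[
A(x)=\sum_{t\in\pm\mathcal T}A_te^{\ii tx},\qquad A_t\text{ real},\quad A_{-t}=A_t^T.
\]
Its \emph{gradient} is $\nabla A=\sum_t\tr(A_t\nabla_\theta\gamma(t))=\int\tr(A\nabla_\theta f)$. Linear combinations $\xi^T\hat\gamma_n$ correspond one to one to contrasts with $\mathcal T=\Delta\cL$, and $J^T\xi=\nabla A$. By the formulas of Isserlis and Parseval,
\[
\xi^T\Omega\xi=\|A\|_\Delta^2:=4\pi\int_{-\pi/\Delta}^{\pi/\Delta}\tr(Af_\Delta Af_\Delta),\qquad f_\Delta(x)=\sum_{m\in\mathbb Z}f(x+2\pi m/\Delta).
\]

We have $\tr(AUAV)\ge0$ for Hermitian $A$ and $U,V\ge0$. Also, $f$ lies between two positive multiples of $\diag(w_i)$, where $w_i(x)=|x|^{1-2H_i}/(1+x^2)$. Dropping the cross terms between different $m$, we get
\begin{equation}\label{eq:norm}
\|A\|_\Delta^2\ge\|A\|^2:=4\pi\int_{\mathbb R}\tr(AfAf)\asymp\sum_{i,j}|A_{ij}|^2_{H_{ij}},
\end{equation}
where
\[
|u|_s^2=\int_{\mathbb R}|u|^2\omega_s,\qquad\omega_s(x)=\frac{|x|^{2-2s}}{(1+x^2)^2},\qquad 0<s<\tfrac32.
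\]
In particular, $\Omega$ is invertible. Let $\cH$ be the real Hilbert space of Hermitian matrix functions with $A(-x)=\overline{A(x)}$ and $\|A\|<\infty$.

For $\Delta\le1$ and $|x|\le\pi/\Delta$ we have $f_\Delta\le C\diag(w_i+(1+|x|)^{-1-2H_i})$, and $f_\Delta\to f$ pointwise. Dominated convergence gives the following fact.
\begin{itemize}
\item[(D)] Let $A^\Delta$ be contrasts with frequencies in $\Delta\mathbb N_0$ that converge pointwise to $A$. Suppose that $|A^\Delta_{ij}|\le C$ when $H_{ij}\le1/2$, and $|A_{ij}^\Delta|\le C(1+|x|)$ otherwise. Then $A^\Delta\to A$ in $\cH$ and $\|A^\Delta\|_\Delta\to\|A\|$.
\end{itemize}

\paragraph{Scores for $\alpha$.} Put $S_j=-(4\pi)^{-1}\partial_{\alpha_j}f^{-1}$ and $S_u=\sum_ju_jS_j$. Then $\nabla_{\alpha_j}A=\langle A,S_j\rangle$, and $\cI$ is the Gram matrix of the $S_j$. By \eqref{eq:f},
\begin{equation}\label{eq:score}
(S_u)_{ij}(x)=-\frac{(Q(x)^{-1})_{ij}}{2\nu_i\nu_j}\,|x|^{H_{ij}-1}\big(u_i(\alpha_j+\ii x)+u_j(\alpha_i-\ii x)\big).
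\end{equation}
So $S_u\in\cH$, and $(S_u)_{jj}$ is a nonzero constant times $u_j|x|^{2H_j-1}$. It follows that $\cI>0$.

We use the following elementary fact repeatedly. Let $\Pi$ be the projection on a finite-dimensional subspace, and suppose that the Gram matrix $\cI_\Pi$ of the $\Pi S_j$ is invertible. Then the \emph{dual elements} $A_j=\sum_k(\cI_\Pi^{-1})_{jk}\Pi S_k$ satisfy $\langle A_j,S_k\rangle=\delta_{jk}$ and have Gram matrix $\cI_\Pi^{-1}$. Moreover, $\cI-\cI_\Pi$ is the Gram matrix of the $S_j-\Pi S_j$.

\paragraph{Scores for $\lambda$.} Write $A_{ij}(x)=\Delta^{-H_{ij}}\tilde A_{ij}(\Delta x)$, so that $\tilde A$ has frequencies in $\cL$. Set
\[
[\tilde A,\tilde B]_\Delta=4\pi\int_{-\pi}^\pi\tr(\tilde AF_\Delta\tilde BF_\Delta),\qquad Z_l^\Delta=-(4\pi)^{-1}\partial_{\lambda_l}F_\Delta^{-1},\qquad Z^\Delta_v=\sum_lv_lZ_l^\Delta,
\]
and let $[\,\cdot\,]_\Delta$ be the associated norm. Since $f_{ij}(x)=\Delta^{1+H_{ij}}f^{(\Delta)}_{ij}(\Delta x)$,
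\begin{equation}\label{eq:scale}
\|A\|_\Delta^2=\Delta[\tilde A]_\Delta^2,\qquad\nabla_\lambda A=D_\Delta\big([\tilde A,Z^\Delta_l]_\Delta\big)_l.
\end{equation}
Here the matrix $D_\Delta$ adds $\log\Delta$ times the coordinate $\log\nu_i$ to the coordinate $H_i$. It fixes the vectors supported on $\vartheta$, and $\|D_\Delta^{-1}\|\le1+|\log\Delta|$.

Uniformly in $0\le\Delta\le1$ and $0<|y|\le\pi$, the matrix $F_\Delta$ is comparable to its diagonal, and
\begin{equation}\label{eq:Fbounds}
c\,\Id\le F_\Delta\le C\diag(|y|^{-1-2H_i}),\qquad\pm\partial_{\lambda_l}F_\Delta\le C(1+|\log|y||)F_\Delta.
\end{equation}
Indeed, $Q>0$ makes $f^{(\Delta)}(x)$ comparable to its diagonal and gives $\pm\partial_{\lambda_l}f^{(\Delta)}\le C(1+|\log|x||)f^{(\Delta)}$. The term $m=1$ of $F_\Delta$ gives the lower bound. The terms $m\ne0$ and their derivatives have bounded sums.

In particular $|Z_l^\Delta|\le C(1+|\log|y||)$. By dominated convergence, the Gram matrix $\cJ_\Delta$ of the $Z_l^\Delta$ tends to $\cJ$.

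\begin{lemma}\label{lem:local}
Fix a finite $\cL\supset\{0,1,2\}$, and let $\cC$ be the space of contrasts $\tilde A$ with frequencies in $\cL$ and $\tilde A(y)=O(y^2)$. Let $\cJ_\cC\le\cJ$ be the Gram matrix of the projections of the $Z^0_l$ on $\cC$, with respect to $[\cdot,\cdot]_0$. Then $\cJ_\cC>0$. For small $\Delta$ there are contrasts $B_l$ with frequencies in $\Delta\cL$ such that
\[
\nabla_\lambda B_l=e_l,\qquad\|B_l\|^2_\Delta=O(\Delta\log^2\Delta).
\]
For coordinates $l,l'$ of $\vartheta$, also $\Delta^{-1}\langle B_l,B_{l'}\rangle_\Delta\to(\cJ_\cC^{-1})_{ll'}$ and $\nabla_\alpha B_l=o(\sqrt\Delta)$.
\end{lemma}

\begin{proof}
The integrals of $f^{(0)}_{ij}$ against $1-\cos y$, $1-\cos2y$, and $\ii\sin y\,(1-\cos y)$ are
\[
\tfrac12\nu_i\nu_j\rho_{ij},\qquad\tfrac12\,2^{H_{ij}}\nu_i\nu_j\rho_{ij},\qquad\tfrac14(2^{H_{ij}}-2)\nu_i\nu_j\eta_{ij}.
\]
These are the increment moments used by Bibinger, Yu, and Zhang (2025), and they come from elements of $\cC$. The first two with $i=j$ determine $\nu_i$ and $H_i$ smoothly. The first and third then determine $\rho_{ij}$ and $\eta_{ij}$. So their gradients span the space of $\lambda$, and $\cJ_\cC>0$.

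For $\tilde A\in\cC$, the bounds \eqref{eq:Fbounds} and $H_{ij}<3/2$ give $[\tilde A]_\Delta\to[\tilde A]_0$ and $[\tilde A,Z_l^\Delta]_\Delta\to[\tilde A,Z_l^0]_0$. Hence the dual elements $\tilde A^\Delta_l\in\cC$ of the $Z^\Delta_l$ exist for small $\Delta$ and converge in $\cC$. Their Gram matrix tends to $\cJ_\cC^{-1}$. Take
\[
\tilde B_l=\sum_{l'}(D_\Delta^{-1}e_l)_{l'}\tilde A^\Delta_{l'}.
\]
By \eqref{eq:scale}, this gives all claims but the last. For $l$ in $\vartheta$, the family $\Delta^{-1/2}B_l$ is bounded in $\cH$ and has entries $O(\Delta^{3/2-H_{ij}}x^2)$. It therefore tends weakly to zero, and $\langle B_l,S_j\rangle=o(\sqrt\Delta)$.
\end{proof}

\begin{lemma}\label{lem:nuis}
\emph{(a)} Let $\cL_\Delta\supset\{0,1,2\}$, and let $A_1^\Delta,\dots,A_N^\Delta$ be contrasts with frequencies in $\Delta\cL_\Delta$. Suppose that $\nabla_\alpha A^\Delta_j\to e_j$, that $\nabla_\lambda A_j^\Delta=O(\Delta^{-\kappa})$ for some $\kappa<1/2$, and that $(\langle A^\Delta_j,A^\Delta_k\rangle_\Delta)_{jk}\to V$. Then $\cL_\Delta$ is identifying for small $\Delta$, and $\Sigma^*_\alpha\le V+o(1)$.

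\emph{(b)} A fixed finite $\cL\supset\{0,1,2\}$ is identifying for small $\Delta$, with $\Sigma^*_\lambda=O(\Delta\log^2\Delta)$ and $\Delta^{-1}\Sigma^*_\vartheta\le(\cJ_\cC^{-1})_\vartheta+o(1)$.
\end{lemma}

\begin{proof}
(a) Take the $B_l$ of Lemma~\ref{lem:local} for the lags $\{0,1,2\}$. Subtracting $\sum_l(\nabla_{\lambda_l}A_j^\Delta)B_l$ from $A_j^\Delta$ cancels its $\lambda$-gradient. The correction tends to zero in $\|\cdot\|_\Delta$. So does its $\alpha$-gradient, because $|\nabla_\alpha B|\le C\|B\|_\Delta$ for every contrast $B$. A linear change that tends to the identity then gives contrasts $\hat A_j$ with gradient $(e_j,0)$ and Gram matrix $V+o(1)$. The contrasts
\[
B_l-\sum_j(\nabla_{\alpha_j}B_l)\hat A_j
\]
have gradient $(0,e_l)$. Thus $J$ has full rank, and \eqref{eq:GM} gives the bound.

(b) Let $E_j=e_je_j^T$. Since $\gamma_{jj}(0)$ is proportional to $\alpha_j^{-2H_j}$, we may apply (a) and (D) to the constant contrasts $E_j/\partial_{\alpha_j}\gamma_{jj}(0)$. Now use the last display with the $B_l$ that belong to $\cL$. The subtracted term has norm $O(\|B_l\|_\Delta)$, and norm $o(\sqrt\Delta)$ for $l$ in $\vartheta$. The bounds follow from \eqref{eq:GM}.
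\end{proof}

Both constructions of lag sets use the following estimate for Riemann sums.

\begin{lemma}\label{lem:riemann}
Let $\zeta\in C_c^\infty((-1,1))$ and let $q\ge1$ be an integer. Put
\[
U(y)=\int\zeta(t)e^{\ii ty}dt,\qquad U_q(y)=\frac1q\sum_{k\in\mathbb Z}\zeta(k/q)e^{\ii ky/q},\qquad d_q=U_q-U,
\]
and $I_m=[(2m-1)\pi q,(2m+1)\pi q]$. Then $\int_{I_m}|d_q|^2$ is bounded uniformly in $q$ and $m\neq0$. On $I_0$, the function $d_q$ and its first two derivatives are $O(q^{-r})$ for every $r$. The bounds are uniform over families of $\zeta$ whose derivatives of each order are uniformly bounded.
\end{lemma}

\begin{proof}
Poisson summation gives $d_q(y)=\sum_{m\ne0}U(y-2\pi mq)$, and $U$ is a Schwartz function. So $|d_q(y)|\le C(1+|y-2\pi mq|)^{-2}$ on $I_m$. On $I_0$, the argument of the $m$-th term has modulus at least $\pi|m|q$.
\end{proof}

From now on, $\chi\in C_c^\infty((-1,1))$ is even, takes values in $[0,1]$, and equals one on $[-1/2,1/2]$. We also fix a nonnegative bump $\psi\in C_c^\infty((0,1))$ with integral one.

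\section{Bounds for the mean reversion}\label{app:B}

\emph{Proof of Proposition~\ref{prop:alpha} - (I):} Let $A$ have frequencies in $\Delta\cL$ and $\nabla_\alpha A=e_j$. Put $u=\cI^{-1}e_j$ and $s=2H_j$. Then $\langle A,S_u\rangle=\|S_u\|^2=u_j=(\cI^{-1})_{jj}>0$, so
\[
\|A\|_\Delta^2\ge\|A\|^2=(\cI^{-1})_{jj}+\|A-S_u\|^2.
\]
The same argument with any vector in place of $e_j$ gives $\Sigma^*_\alpha\ge\cI^{-1}$. By \eqref{eq:norm} and \eqref{eq:score}, it suffices to prove that
\[
\big|\,|x|^{s-1}-p\,\big|_s^2\ge cL^{-\beta(H_j)}
\]
for every linear combination $p$ of the $e^{\ii tx}$, $t\in\pm\Delta\cL$.

Let $\varphi\in C_c^\infty((0,\infty))$ vanish on $\Delta\cL$, and write $\varphi(t)=\int e^{\ii tx}\check\varphi(x)dx$. Then $\int p\check\varphi=0$. Away from zero, the Fourier transform of $|x|^{s-1}$ is $2\Gamma(s)\cos(\pi s/2)|t|^{-s}$, and the constant is nonzero because $s\neq1$. The Cauchy-Schwarz inequality yields
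\begin{equation}\label{eq:dual}
\big|\,|x|^{s-1}-p\,\big|_s^2\ge c\,\frac{\big(\int\varphi(t)t^{-s}dt\big)^2}{\int|\check\varphi|^2/\omega_s}.
\end{equation}

\emph{Case $s<1$.} Put $M=L^{(1+s)/2}$ and $h=M/(2L)$. Divide each of $[M,2M]$ and $[3M,4M]$ into $2L$ cells of length $h$. In each interval, choose $L$ cells whose interiors miss $\Delta\cL$. On a chosen cell with left end $t_0$, let $\varphi(t)=\pm\psi((t-t_0)/h)$, with the plus sign in the first interval and the minus sign in the second. Elsewhere let $\varphi=0$. Then $\int\varphi=0$ and
\[
\int\varphi(t)t^{-s}dt\ge\tfrac M2\big((2M)^{-s}-(3M)^{-s}\big)=cM^{1-s}.
\]
The vanishing integral and Plancherel's identity give
\[
|\check\varphi(x)|\le CM^2|x|,\qquad\int|\check\varphi|^2\le CM,\qquad\int x^4|\check\varphi|^2\le CMh^{-4}.
\]
Splitting at $|x|=1/M$, the first two bounds give $\int|\check\varphi|^2|x|^{2s-2}\le CM^{3-2s}$. By H\"older's inequality, the last two give
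\[
\int|\check\varphi|^2|x|^{2s+2}\le CMh^{-2-2s}\le CM^{3-2s},
\]
since $L^{2+2s}=M^4$. As $1/\omega_s\le2(|x|^{2s-2}+|x|^{2s+2})$, the right side of \eqref{eq:dual} is at least $c/M=cL^{-\beta(H_j)}$.

\emph{Case $s>1$.} Divide $[L,3L]$ into $2L$ unit cells, and let $\varphi$ be the sum of translates of $\psi$ on $L$ cells whose interiors miss $\Delta\cL$. Then $\int\varphi(t)t^{-s}dt\ge cL^{1-s}$. Since $1/\omega_s\le(1+x^2)^3$, the denominator in \eqref{eq:dual} is at most $CL$. We obtain $cL^{1-2s}=cL^{-\beta(H_j)}$. \qed

\medskip
\noindent\emph{Proof of Proposition~\ref{prop:alpha} - (II):} Write $s_0=2H_*$ and $\beta=\beta(H_*)<2$. By \eqref{eq:score}, the $(i,j)$ entry of a score is a combination of the functions $g(x)=x_+^a$ and their reflections, where $a\in\{s-1,s\}$ and $s=H_{ij}\ge s_0$. We construct one set of $O(L)$ frequencies that approximates every such $g$ with squared error $O(L^{-\beta})$ in $|\cdot|_s$.

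\emph{Step 1: decomposition.} Write $g(x)=\int K(t)e^{\ii tx}dt$, where $K$ is a tempered distribution. It is homogeneous of degree $-a-1$ and smooth away from zero. Let $G$ be the transform of $\chi K$. It is the convolution of $g$ with a Schwartz function, so it is smooth and $|G(y)|\le C(1+|y|)^s$. The difference $g-G$ decays rapidly at infinity, because all high derivatives of $(1-\chi)K$ are integrable. The transform of $\chi(t/R)K(t)$ is $G_R(x)=R^{-a}G(Rx)$.

Let $\delta$ and $M$ be the largest integer powers of two not exceeding $L^{-2}$ and $L^\beta$. With $R$ running over the powers of two in $(\delta,M]$,
\[
g=(g-G_M)+G_\delta+\sum_R(G_R-G_{R/2}).
\]

\emph{Step 2: the end terms.} We discard $g-G_M$. Since $\omega_s\le|x|^{2-2s}$,
\[
|g-G_M|_s^2\le M^{2s-3-2a}\int|g-G|^2|y|^{2-2s}dy\le C/M.
\]
We replace $G_\delta$ by $\delta^{-a}(G(0)+G'(0)\sin\delta x)$. We have $|G(y)-G(0)-G'(0)\sin y|\le C\min(y^2,|y|^s)$ and $\omega_s\le|x|^{-2-2s}$. So the squared error is at most $C\delta^{1+2s-2a}\le C\delta$. In both estimates the integral converges at zero because $s<3/2$.

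\emph{Step 3: the blocks.} We have $G_R-G_{R/2}=R^{-a}U(Rx)$, with $U$ as in Lemma~\ref{lem:riemann} for $\zeta(t)=(\chi(t)-\chi(2t))K(t)$. We replace it by $R^{-a}U_q(Rx)$. This uses the frequencies $Rk/q$, $0\le k<q$, where
\[
q=q_R=\big\lceil L\min(R/R_*,\,R_*/R)^\varepsilon\big\rceil,\qquad R_*=L^{\min(\beta,1)}.
\]
Here $0<\varepsilon\le\min(1/6,\,1-\beta/2)$, and in addition $\varepsilon<2s_0-2$ if $s_0>1$. Then $\sum_Rq_R\le CL$ and $q_R\ge c\sqrt L$.

By Lemma~\ref{lem:riemann}, the region $Rx\in I_0$ contributes $O(L^{-r})$ to the squared error for every $r$. This is negligible, as there are $O(\log L)$ blocks. On $Rx\in I_m$ with $m\neq0$, the weight is comparable to $\omega_s(mq/R)$. So the rest of the squared error is at most a constant times
\[
\epsilon_R=R^{-2a-1}\sum_{m\ge1}\omega_s(mq/R).
\]
For $h>0$ we have $\sum_{m\ge1}\omega_s(m/h)\le C\min(h^{2+2s},h)$. The first bound uses $\omega_s\le|x|^{-2-2s}$. The second holds because $\omega_s$ has a nonincreasing integrable majorant on $(0,\infty)$. Using $s-1\le a\le s$ and $s\ge s_0$, we find
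\[
\epsilon_R\le CRq^{-2}\quad(R\le1),\qquad\epsilon_R\le C\min\big(R^3q^{-2-2s_0},\,R^{2-2s_0}q^{-1}\big)\quad(R\ge1).
\]
Now $R_*^3L^{-2-2s_0}=L^{-\beta}$. Also, $R>R_*$ occurs only if $s_0>1$, in which case $R_*=L$ and $\beta=2s_0-1$. Therefore
\[
\epsilon_R\le CL^{-\beta}\times
\begin{cases}
R^{1-2\varepsilon},&R\le1,\\
(R/R_*)^{3-5\varepsilon},&1\le R\le R_*,\\
(R/R_*)^{2-2s_0+\varepsilon},&R>R_*.
\end{cases}
\]
The three series are geometric, so $\sum_R\sqrt{\epsilon_R}\le CL^{-\beta/2}$. This proves the approximation claim.

\emph{Step 4: the lags.} Let $\mathcal T$ be the set of frequencies used above, and approximate each $S_j$ entrywise. Average the result over the maps $A\mapsto A^*$ and $A(x)\mapsto\overline{A(-x)}$. They fix $S_j$ and preserve the last expression in \eqref{eq:norm}. We obtain a contrast with frequencies in $\mathcal T$ at squared distance at most $CL^{-\beta}$ from $S_j$.

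The projection on these contrasts thus satisfies $\|\cI-\cI_\Pi\|\le CL^{-\beta}$. For large $L$, the dual elements $A_j$ have Gram matrix $V\le\cI^{-1}+CL^{-\beta}\Id$. Put
\[
\cL_\Delta=\{0,1,2\}\cup\{\lceil t/\Delta\rceil:t\in\mathcal T\},
\]
and round the frequencies of the $A_j$ accordingly. The rounded contrasts and their gradients stay bounded as $\Delta\to0$. By (D) and Lemma~\ref{lem:nuis}(a), $\cI^{-1}\le\Sigma^*_\alpha\le V+o(1)$. The set has at most $CL$ elements, and it remains to rescale $L$. \qed

\section{Bounds for the Hurst exponents and cross parameters}\label{app:C}

We first describe the Fourier coefficients of $Z_v^0$. The function $F^\sharp=F_0-f^{(0)}$ is smooth in $(y,\lambda)$ for $|y|<2\pi$. With $\Lambda=\diag(|y|^{1/2+H_i}/\nu_i)$,
\[
F_0^{-1}=2\pi\Lambda\big(Q(y)+2\pi\Lambda F^\sharp\Lambda\big)^{-1}\Lambda.
\]
Fix $i,j$ and put $s=H_{ij}$. The entries of $\Lambda F^\sharp\Lambda$ are smooth functions times powers of $|y|$ of order at least $1+2H_*$. Hence, for $0<|y|\le3\pi/2$,
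\[
(Z^0_v)_{ij}(y)=-\tfrac12\,\partial_v\Big(\frac{(Q(y)^{-1})_{ij}}{\nu_i\nu_j}|y|^{1+s}\Big)+\varrho(y),\qquad|\varrho^{(r)}(y)|\le C_r|y|^{2+s-r}.
\]

Choose a smooth even $\chi_0$, supported in $[-3\pi/2,3\pi/2]$, whose translates by $2\pi\mathbb Z$ sum to one. The Fourier coefficients of $(Z_v^0)_{ij}$ are the values at the integers of
\[
K(t)=\frac1{2\pi}\int\chi_0(y)(Z^0_v)_{ij}(y)e^{-\ii ty}dy.
\]
Split this integral smoothly at $|y|=1/|t|$, and integrate by parts in the outer region. This gives
\begin{equation}\label{eq:K}
|K^{(r)}(t)|\le C_r|t|^{-2-s-r}\log|t|,\qquad|t|\ge2.
\end{equation}
By the same argument, the terms without $\log|y|$ contribute $O(|t|^{-2-s})$ to $K(t)$.

For $i=j$, the logarithmic term is $-v_{H_j}\nu_j^{-2}(Q^{-1})_{jj}|y|^{1+s}\log|y|$. Away from zero, the Fourier transform of $|y|^a$ is $-2\Gamma(1+a)\sin(\pi a/2)|t|^{-1-a}$. We differentiate this at $a=1+2H_j$ and note that the cutoff changes the transform by a rapidly decaying term. For a constant $c_j\ne0$, we obtain
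\begin{equation}\label{eq:Kas}
K(t)=c_j\,v_{H_j}\cos(\pi H_j)\,t^{-2-2H_j}\log t+O(t^{-2-2H_j}),\qquad t\to\infty.
\end{equation}

\medskip
\noindent\emph{Proof of Proposition~\ref{prop:H} - (I) and (II):} Let $\nabla_\lambda A=e_{H_j}$ and $v_\Delta=\cJ_\Delta^{-1}e_{H_j}$. Then $v_\Delta\to v=\cJ^{-1}e_{H_j}$ and $v_{H_j}>0$. By \eqref{eq:scale},
\[
\Delta^{-1}\|A\|_\Delta^2=(\cJ_\Delta^{-1})_{H_j}+[\tilde A-Z^\Delta_{v_\Delta}]_\Delta^2.
\]
In the same way, $\Delta^{-1}\Sigma^*_\vartheta\ge(\cJ_\Delta^{-1})_\vartheta$.

Let $z_k^\Delta$ be the Fourier coefficients of $(Z^\Delta_{v_\Delta})_{jj}$. They converge to $K(k)$ by dominated convergence. Let $(\varphi_k)$ be a finitely supported sequence on the positive integers that vanishes on $\cL$, and put $\hat\varphi(y)=\sum_k\varphi_ke^{\ii ky}$. Then $\hat\varphi$ is orthogonal to $\tilde A_{jj}$. Since $F_\Delta$ is comparable to its diagonal, the Cauchy-Schwarz inequality gives
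\[
[\tilde A-Z^\Delta_{v_\Delta}]_\Delta^2\ge c\,\frac{(\sum_k\varphi_kz_k^\Delta)^2}{\int_{-\pi}^\pi|\hat\varphi|^2(F_\Delta)_{jj}^{-2}}.
\]
We have $(F_\Delta)_{jj}\ge c$ and $(F_0)_{jj}\ge c|y|^{-1-2H_j}$. So, for fixed $\varphi$, the right side converges as $\Delta\to0$ to a limit that is at least
\begin{equation}\label{eq:dual2}
c\,\frac{(\sum_k\varphi_kK(k))^2}{\int_{-\pi}^\pi|\hat\varphi|^2|y|^{2+4H_j}dy}.
\end{equation}

For (I), let $\varphi$ be the indicator of $L$ integers in $[L,3L)\setminus\cL$. For given $L$ there are finitely many such sequences, so the convergence is uniform in $\cL$. By \eqref{eq:Kas} and $H_j\ne1/2$, the numerator in \eqref{eq:dual2} is at least $cL^{-2-4H_j}\log^2L$ for $L\ge L_0$. The denominator is at most $CL$. This proves (I).

For (II), take $\varphi_k=\psi(k/L-1)$. The numerator has the same lower bound. Parseval's identity, applied to $\varphi$ and to its third differences, gives $\int|\hat\varphi|^2\le CL$ and $\int|\hat\varphi|^2y^6\le CL^{-5}$. By H\"older's inequality, the denominator is at most $CL^{-1-4H_j}$. \qed

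\medskip
\noindent\emph{Proof of Proposition~\ref{prop:H} - (III):} Put $N_s(u)^2=\int_{-\pi}^\pi|u|^2|y|^{-2-2s}dy$. By \eqref{eq:Fbounds}, $[\tilde A]_0^2\le C\sum_{i,j}N_{H_{ij}}(\tilde A_{ij})^2$. Fix an entry $z=(Z^0_l)_{ij}=\sum_kK(k)e^{\ii ky}$ and $s=H_{ij}$. Define
\[
\mathsf Tu=u-u(0)-u'(0)\sin y.
\]
By \eqref{eq:K}, $\sum_k|kK(k)|<\infty$. Since $z(y)=o(y)$, we have $z=\mathsf Tz$.

Let $L$ be a large power of two and $M=L^\ell$, with an integer $\ell\ge5$ chosen below. Split the series for $z$ according to
\[
1=\chi(k/L)+\sum_R\big(\chi(k/R)-\chi(2k/R)\big)+\big(1-\chi(k/M)\big),
\]
where $R$ runs over the powers of two in $(L,M]$. We keep the first part, which uses the lags below $L$.

We discard the last part. Choose $\kappa\in[1,2]$ with $s+1/2<\kappa<s+1$. Then $|\mathsf Te^{\ii ky}|\le C|ky|^\kappa$ for $|y|\le\pi$. By \eqref{eq:K}, the image of the last part under $\mathsf T$ has $N_s$-norm at most $CM^{\kappa-1-s}\log M$. We fix $\ell$ so that this is $O(L^{-3})$ for all entries.

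For the block at scale $R$, put
\[
c_R=R^{-1-s}\log R,\qquad\zeta(t)=Rc_R^{-1}K(Rt)\big(\chi(t)-\chi(2t)\big).
\]
By \eqref{eq:K}, the derivatives of $\zeta$ are bounded uniformly in $R$. In the notation of Lemma~\ref{lem:riemann}, the block equals $c_RU_R(Ry)$. We replace it by $c_RU_q(Ry)$, where $q=q_R$ is the largest power of two not exceeding $L(L/R)^{1/(2\ell)}$. The new frequencies $Rk/q$ are integers. Moreover, $\sum_Rq_R\le CL$ and $q_R\ge\sqrt L/2$.

The error is $d(y)=c_R(d_q-d_R)(Ry)$. Call a quantity negligible if it is $O(L^{-r})$ for every $r$. Since $R\le L^\ell$, Lemma~\ref{lem:riemann} shows that $d_R(Ry)$ is negligible on $[-\pi,\pi]$, and that $d$, $d'$, $d''$ are negligible on $|y|\le\pi q/R$. So $\mathsf Td/y^2$ is negligible on the smaller interval, and $\mathsf Td-d$ is negligible everywhere. Outside the smaller interval, the weight is bounded by a power of $L$. Up to negligible terms,
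\[
N_s(\mathsf Td)^2\le C\,\frac{c_R^2}{R}\sum_{m\ge1}\Big(\frac{mq}R\Big)^{-2-2s}\le C\,\frac{\log^2R}{R\,q^{2+2s}}\le C\,\frac{\log^2L}{L^{3+4H_*}}\Big(\frac LR\Big)^{1/2}.
\]

Sum the square roots over $R$, apply $\mathsf T$ to the approximant, and symmetrize as in Step 4 of Appendix~\ref{app:B}. We obtain one set of at most $CL$ lags, containing $\{0,1,2\}$, for which
\[
\|\cJ-\cJ_\cC\|\le CL^{-3-4H_*}\log^2L.
\]
After rescaling $L$, the claim follows from Lemma~\ref{lem:nuis}(b) and $\Delta^{-1}\Sigma^*_\vartheta\ge(\cJ_\Delta^{-1})_\vartheta$. \qed

\section{Short lags}\label{app:D}

\emph{Proof of Proposition~\ref{prop:short} - (I):} Let $\mathcal P$ be the space of polynomial elements of $\cH$. By \eqref{eq:norm}, these are the functions $A^{(0)}+\ii xA^{(1)}$ with $A^{(0)}$ real symmetric, $A^{(1)}$ real antisymmetric, and $A^{(1)}_{ij}=0$ unless $H_{ij}>1/2$. Let $\cI_0$ be the Gram matrix of the projections of the $S_j$ on $\mathcal P$. It is invertible, since $\langle E_j,S_k\rangle=\delta_{jk}\partial_{\alpha_j}\gamma_{jj}(0)$.

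For the upper bound, take the dual elements in $\mathcal P$ and replace $x$ by $\sin(\Delta x)/\Delta$. This gives contrasts with lags $0$ and $1$ to which (D) applies. Choose $\kappa\in(0,1/2)$ such that $\kappa+H_{ij}>1$ whenever $H_{ij}>1/2$. For these pairs $|x|^{1-\kappa}|\nabla_\lambda f_{ij}|$ is integrable, and $|\sin\Delta x|/\Delta\le\Delta^{-\kappa}|x|^{1-\kappa}$. So the $\lambda$-gradients are $O(\Delta^{-\kappa})$. Lemma~\ref{lem:nuis}(a) gives $\Sigma^*_\alpha\le\cI_0^{-1}+o(1)$.

For the lower bound, fix $b\in\mathbb R^N$ and let $A^\Delta$ attain the minimum in \eqref{eq:GM} for the gradient $(b,0)$. These contrasts are bounded in $\cH$. Let $A$ be a weak limit along a subsequence, so that $\langle A,S_j\rangle=b_j$. We claim that $A\in\mathcal P$.

For every Schwartz function $\phi$ we have $\int x^2|\phi|^2/\omega_s<\infty$. Hence $xA_{ij}^\Delta\to xA_{ij}$ as tempered distributions. The Fourier transform of $xA^\Delta_{ij}$ is supported in $\pm\Delta\cL_\Delta$, which shrinks to $\{0\}$. So $xA_{ij}$ is a polynomial $p$. Now take $\phi$ with $\int e^{\ii tx}\phi(x)dx=1$ for $|t|\le1$. Then $\int xA^\Delta_{ij}\phi=0$ for small $\Delta$, while $\int p\phi=p(0)$. Thus $p(0)=0$, and $A_{ij}$ is a polynomial.

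It follows that $\|A\|^2\ge b^T\cI_0^{-1}b$. Weak lower semicontinuity and \eqref{eq:norm} give $\liminf b^T\Sigma^*_\alpha b\ge b^T\cI_0^{-1}b$. The strict inequality in the statement follows from Proposition~\ref{prop:alpha}(I) with $\cL=\{0,1,2\}$. \qed

\medskip
\noindent\emph{Proof of Proposition~\ref{prop:short} - (II):} Here $f=w\Psi$, where $\Psi_{ij}=\nu_i\nu_j\rho_{ij}$ and $w(x)$ is a multiple of $|x|^{1-2H}/(\alpha^2+x^2)$. The map $A\mapsto w\Psi^{1/2}A\Psi^{1/2}$ turns the inner product of $\cH$ into $4\pi\int\tr(AB)$. With $X_j=\Psi^{-1/2}E_j\Psi^{1/2}$, it sends $S_j$ to
\[
-\frac1{4\pi}\,\frac{\alpha(X_j+X_j^T)-\ii x(X_j-X_j^T)}{\alpha^2+x^2}.
\]
We have $\tr(X_jX_k)=\delta_{jk}$ and $\tr(X_jX_k^T)=P_{jk}$. The even and odd parts are orthogonal, and their Gram matrices are $(P+\Id)/(4\alpha)$ and $(P-\Id)/(4\alpha)$. The sum is $\cI$.

The image of $\mathcal P$ consists of $w$ times the symmetric matrices and, only if $H>1/4$, of $\ii xw$ times the antisymmetric ones. Projection therefore multiplies the first Gram matrix by the squared cosine in $L^2(\mathbb R)$ between $w$ and $1/(\alpha^2+x^2)$. Put
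\[
\mathsf m(a)=\int_0^\infty\frac{x^a\,dx}{(1+x^2)^2}=\frac{\pi(1-a)}{4\cos(\pi a/2)},\qquad-1<a<3.
\]
This squared cosine is $\mathsf m(1-2H)^2/(\mathsf m(0)\mathsf m(2-4H))=\cE(H)$. The second Gram matrix is multiplied by zero if $H\le1/4$. Otherwise it is multiplied by $\mathsf m(3-2H)^2/(\mathsf m(2)\mathsf m(4-4H))$, which equals $\cE(1-H)$ because $\mathsf m(a)=\mathsf m(2-a)$. \qed

\section{Diagonal weights}\label{app:E}

Diagonal weights force a sign pattern on the contrasts that appear in the first order conditions. The next lemma shows that such contrasts have gradients bounded by their standard deviations.

\begin{lemma}\label{lem:sign}
Fix $i\le j$ and $s=H_{ij}$. Let $g=\gamma_{ii}$ if $i=j$, and $g=\partial\gamma_{ij}/\partial\rho_{ij}$ otherwise. Let $\sigma=\sum_tW_tg(t)\delta_t$ be a finite sum with $W_t\ge0$, and put $\hat\sigma(x)=\int e^{\ii tx}\sigma(dt)$. Then
\[
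\Big|\int\nabla_\theta\gamma_{ij}\,d\sigma\Big|\le C\,|\hat\sigma|_s,
\]
with $C$ independent of the points $t$ and the weights $W_t$.
\end{lemma}

\begin{proof}
The function $g$ is continuous. Its spectral density has positive real part by \eqref{eq:f}, so $g(0)>0$.

We first show that, for every Schwartz function $\phi$,
\begin{equation}\label{eq:schw}
\Big|\int\phi\,d\sigma\Big|\le C_\phi|\hat\sigma|_s.
\end{equation}
We have $\int\phi\,d\sigma=\int\hat\sigma\check\phi$. So \eqref{eq:schw} follows from the Cauchy-Schwarz inequality whenever $\int|\check\phi|^2/\omega_s<\infty$. This holds if $s>1/2$ or if $\int\phi=0$.

Suppose that $s\le1/2$. The spectral density of $g$ is then continuous and vanishes at zero, so $\int g(t)e^{-\varepsilon t^2}dt\to0$ as $\varepsilon\to0$. Hence $g$ takes negative values. Choose nonnegative $\phi_\pm\in C_c^\infty$ with integral one and support in $\{\pm g>0\}$. By the sign pattern of $\sigma$,
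\[
0\le\int\phi_+\,d\sigma\le\int(\phi_+-\phi_-)\,d\sigma\le C|\hat\sigma|_s.
\]
Every $\phi$ is a multiple of $\phi_+$ plus a function with integral zero. This proves \eqref{eq:schw}.

Now let $z$ be a partial derivative of $f_{ij}$ in $\theta$. Split the corresponding derivative of $\gamma_{ij}$ as $h_0+h_1$, with spectral densities $\chi z$ and $(1-\chi)z$. Since $|z|^2/\omega_s\le C(1+|\log|x||)^2$, the Cauchy-Schwarz inequality bounds $|\int h_0\,d\sigma|$ by $C|\hat\sigma|_s$.

The function $(1-\chi)z$ is smooth, and its $r$-th derivative is $O(|x|^{-1-s-r}\log|x|)$ at infinity. So $h_1$ is bounded, and it agrees with a Schwartz function outside any neighborhood of zero. Let $\phi_0\in C_c^\infty$ be nonnegative, supported in $\{g>0\}$, and equal to one near zero. Then
\[
\Big|\int h_1\,d\sigma\Big|\le\|h_1\|_\infty\int\phi_0\,d\sigma+\Big|\int(1-\phi_0)h_1\,d\sigma\Big|,
\]
and \eqref{eq:schw} applies to both terms.
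\end{proof}

\noindent\emph{Proof of Proposition~\ref{prop:diag}:} Part II is contained in Lemma~\ref{lem:nuis}(b). We prove part I.

For $i<j$, let $v^{ij}$ be the coordinate vector of $\rho_{ij}$. Let $v^{ii}$ be the tangent at $\tau=0$ to the curve that multiplies $\nu_i$ by $e^{\tau/2}$ and multiplies $\rho_{ij},\eta_{ij}$, $j\ne i$, by $e^{-\tau/2}$. These $N(N+1)/2$ vectors are linearly independent. By \eqref{eq:f}, $Jv^{ij}$ vanishes outside the moments of the pair $\{i,j\}$. On those moments it consists of values at $\pm\Delta\cL$ of the function $g$ in Lemma~\ref{lem:sign}.

Since $\cW$ is diagonal and nonnegative, the coefficient vector $\cW Jv^{ij}$ is a measure $\sigma_{ij}$ of the form in that lemma. For $i=j$ we take it symmetric, as $g$ is even. The associated contrast $A^{ij}$ has gradient $\int\nabla_\theta\gamma_{ij}\,d\sigma_{ij}$. If $i=j$, its only nonzero entry is $\hat\sigma_{ii}$. If $i<j$, its only nonzero entries are $\hat\sigma_{ij}/2$ and its conjugate, in positions $(j,i)$ and $(i,j)$. Different pairs occupy different entries. So Lemma~\ref{lem:sign} and \eqref{eq:norm} give
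\[
|\nabla A|\le C\|A\|\le C\|A\|_\Delta
\]
for every $A$ in the span of the $A^{ij}$, with $C$ independent of $\Delta$, $\cL$, and $\cW$.

Such an $A$ has coefficient vector $\cW Jv$, with $v$ in the span of the $v^{ij}$. Its gradient is $b=J^T\cW Jv$. Therefore
\[
b^T\Sigma(\cW)b=v^TJ^T\cW\Omega\cW Jv=\|A\|_\Delta^2\ge c|b|^2.
\]
Since $J^T\cW J$ is invertible, these vectors $b$ form a space of dimension $N(N+1)/2$. Those with zero $\alpha$-coordinates form a subspace of dimension at least $N(N-1)/2$. Those supported on $(\rho,\eta)$ form a subspace of dimension at least $N(N+1)/2-3N=N(N-5)/2$. The Courant-Fischer theorem completes the proof. \qed

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Amblard, P.-O., J.-F. Coeurjolly, F. Lavancier, and A. Philippe (2010). Basic properties of the multivariate fractional Brownian motion. arXiv:1007.0828.
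\item Arcones, M. A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. \emph{Annals of Probability} 22.
\item Barboza, L. A. and F. G. Viens (2017). Parameter estimation of Gaussian stationary processes using the generalized method of moments. \emph{Electronic Journal of Statistics} 11.
\item Bennedsen, M., K. Christensen, and P. K. Christensen (2026). To be or not to be: Roughness or long memory in volatility? arXiv:2403.12653.
\item Bibinger, M., J. Yu, and C. Zhang (2025). Modeling and forecasting realized volatility with multivariate fractional Brownian motion. arXiv:2504.15985.
\item Bolko, A. E., K. Christensen, M. S. Pakkanen, and B. Veliyev (2023). A GMM approach to estimate the roughness of stochastic volatility. \emph{Journal of Econometrics} 235.
\item Carrasco, M. and J.-P. Florens (2014). On the asymptotic efficiency of GMM. \emph{Econometric Theory} 30.
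\item Coutin, L. and Z. Qian (2002). Stochastic analysis, rough path analysis and fractional Brownian motions. \emph{Probability Theory and Related Fields} 122.
\item Dugo, R., G. Giorgio, and P. Pigato (2024a). The multivariate fractional Ornstein-Uhlenbeck process. arXiv:2408.03051.
\item Dugo, R., G. Giorgio, and P. Pigato (2024b). Multivariate rough volatility. arXiv:2412.14353.
\item Gatheral, J., T. Jaisson, and M. Rosenbaum (2018). Volatility is rough. \emph{Quantitative Finance} 18.
\item Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50.
\item Hu, Y., D. Nualart, and H. Zhou (2019). Parameter estimation for fractional Ornstein-Uhlenbeck processes of general Hurst parameter. \emph{Statistical Inference for Stochastic Processes} 22.
\item Kakizawa, Y. and M. Taniguchi (1994). Asymptotic efficiency of the sample covariances in a Gaussian stationary process. \emph{Journal of Time Series Analysis} 15.
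\item Novak, E. (1988). \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Mathematics 1349, Springer.
\item Porat, B. (1987). Some asymptotic properties of the sample covariances of Gaussian autoregressive moving-average processes. \emph{Journal of Time Series Analysis} 8.
\item Sacks, J. and D. Ylvisaker (1966). Designs for regression problems with correlated errors. \emph{Annals of Mathematical Statistics} 37.
\item Tieslau, M. A., P. Schmidt, and R. T. Baillie (1996). A minimum distance estimator for long-memory processes. \emph{Journal of Econometrics} 71.
\item Wang, X., W. Xiao, and J. Yu (2023). Modeling and forecasting realized volatility with the fractional Ornstein-Uhlenbeck process. \emph{Journal of Econometrics} 232.
\end{list}
\endgroup

\end{document}
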